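# How Many Timestamps Does ETA Prediction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segment-based predictors of the estimated time of arrival (ETA) use a timestamp at every intersection of every past trip, while route-based predictors use two per trip. We ask how many are needed and where they should be placed. We work in a Gaussian model with known routes and a well-conditioned error covariance. On any road network, suppose that trips have $L$ segments and $M$ runs along streets on average. Then an average of $O(M\log^2(2L/M))$ suitably placed timestamps per trip brings the Bayes risk within a constant factor of its full-data value. This order is optimal in the worst case. We then consider the $p\times p$ grid with uniform origins and destinations, one-turn routes and independent errors of equal variance. Provided the sample is large enough for the risk to vanish, the best scheme that records $k\ge1$ elapsed times per trip multiplies the risk by $(1+o(1))(1+4\log^2p/(\pi^2k))$. Arbitrary linear summaries do no better, while evenly spaced timestamps need $k=\Omega(\sqrt p)$ to keep the factor bounded. For $k=O(\log^2p)$, every asymptotically optimal timestamp scheme divides its budget equally among all logarithmic length scales.

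## 1 Introduction

Navigation and ride-sharing services learn their ETAs from past trips. A service that knows the route of a trip still has to decide how finely to time it. It can read the clock at every intersection, only at the origin and destination, or anywhere in between.

Yan, Johndrow, Woodard and Sun (2021) introduced a statistical framework for comparing ETA predictors of different spatial granularity. On grids with sufficiently dispersed trips, they showed that averaging segment times beats averaging the total times of similar routes, and is within a logarithmic factor of the Bayes risk. They also studied predictors built on super-segments, which are blocks of adjacent segments. In their framework every segment time of every trip is available to the analyst. We ask how much of this information has to be recorded.

Sparse timing data are familiar in transportation research. Jenelius and Koutsopoulos (2013) estimate travel times from low-frequency probes, Patire et al. (2015) study data requirements empirically, and Ban et al. (2009) optimize the positions of fixed detectors. Optimal design methods have been developed for probing network paths (Hallak and Mannor, 2012; He et al., 2015) and for measuring pairwise differences (Xu, 2019), a problem tied to effective resistance (Ghosh, Boyd and Saberi, 2008). To our knowledge, the number of timestamps needed to match the full data has not been determined.

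The closest mathematics comes from private range counting. Our first lower bound uses the same trace inequality as the singular value bound of Li and Miklau (2012). Our general scheme starts from the binary decomposition of Dwork et al. (2010) and Chan, Shi and Song (2011). The factor $\log^2p/\pi^2$ has the same spectral origin as in Henzinger, Upadhyay and Upadhyay (2022). The constraint here is different, because a measurement must be an interval of a route that someone happens to drive. Matching the full-data risk to a factor $1+o(1)$ under this constraint requires new designs.

**Framework.** We keep the Gaussian version of the model of Yan et al. A recording scheme selects vertices on each historical route and stores the elapsed times between consecutive ones. Its budget $k$ is the average number of elapsed times per trip. We compare the best risk attainable with budget $k$ to the Bayes risk given all segment times.

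**Analysis and Results.** Theorem 1 holds for every network, route distribution and sample size, with a constant depending on the conditioning of the model. It shows that a budget of order $M\log^2(2L/M)$ suffices, and Proposition 2 shows that this order cannot be improved. Theorem 2 gives the exact asymptotic risk on the grids of Yan et al., for independent errors of equal variance and in the regime where this risk vanishes. The main device is that each trip draws its sampling period uniformly at random. In the same setting, and for $k=O(\log^2p)$, Theorem 3 shows that the resulting mixture of scales is forced.

In short, segment-level accuracy on these grids needs only a vanishing fraction of the segment-level data, provided that trips are timed at all granularities. Section 2 gives the model and the finite sample results, Section 3 treats grids, and Section 4 concludes. All proofs are in the appendix.

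## 2 Model and Finite Sample Analysis

Let $(\mathcal V,\mathcal S)$ be a directed road network without loops. A route $y$ is a simple directed path, possibly empty, with $|y|$ segments and indicator vector $e_y\in\{0,1\}^{\mathcal S}$. The historical routes $Y_1,\dots,Y_N$ and the new route $Y$ are i.i.d. and observed. Put $q_s=\mathbb P(s\in Y)$. Logarithms are natural unless a base is shown.

### 2.1 Generative Process

As in Yan et al., known covariate effects have been subtracted from the travel times.

**Assumption 1.** The time of trip $n$ on segment $s$ is $T_{n,s}=\theta_s+\varepsilon_{n,s}$, where $\theta\sim\mathcal N(\mu\mathbf 1,\tau^2I)$ and $\varepsilon_n\sim\mathcal N(0,\Sigma)$. The vectors $\theta,\varepsilon_1,\dots,\varepsilon_N$ and the routes are independent. We have $\tau>0$ and $\sigma_0^2I\preceq\Sigma\preceq\sigma_1^2I$ with $\sigma_0>0$.

Uniform bounds on the absolute row sums of $\Sigma$ and $\Sigma^{-1}$, as assumed by Yan et al., imply these eigenvalue bounds. We write
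$$\bar\sigma^2=\max(\sigma_1^2,\tau^2),\qquad \kappa=\bar\sigma^2/\sigma_0^2 .$$
The integrated risk of an estimator $\hat\Theta_Y$ is $\mathbb E(\hat\Theta_Y-e_Y^\top\theta)^2$.

### 2.2 Recording Schemes

**Definition 1 (Recording Scheme).** A *timestamp scheme* selects vertices on each historical route. A *gap* is the subpath between two consecutive selected vertices, and the scheme records the total travel time on each gap. A *linear scheme* records arbitrary linear combinations of the segment times of each trip. In both cases the choices are known to the estimator. They may depend on the model, the historical routes and independent randomness, but not on $Y$ or the travel times. If trip $n$ records $k_n$ numbers, the scheme has *budget* $k$ when $\mathbb E\sum_nk_n\le Nk$.

The risk of a scheme is that of the posterior mean given its records. Let $R_k$ and $R_k^{\rm lin}$ be the infima of the risk over timestamp schemes and linear schemes with budget $k$. Let $R_\infty$ be the risk when every segment time is recorded. Then $R_\infty\le R_k^{\rm lin}\le R_k$.

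We begin with two obstructions. The first concerns the number of records, and the second their spacing.

**Proposition 1 (Lower Bounds).** *Suppose that Assumption 1 holds.*

*(a) With $W=\mathbb E[e_Ye_Y^\top]$,*
$$R_k^{\rm lin}\ge\frac{\sigma_0^2(\operatorname{tr}W^{1/2})^2}{Nk+|\mathcal S|\sigma_0^2/\tau^2}.$$

*(b) Let $\nu_v$ be the probability that $Y$ is nonempty and ends at $v$. For a timestamp scheme, put $H=N^{-1}\mathbb E\sum_B|B|^{-1}$, summing over the gaps $B$ of all trips. Its risk is at least*
$$\frac{\sigma_0^2\big(\sum_v\sqrt{\nu_v}\big)^2}{2NH+2|\mathcal S|\sigma_0^2/\tau^2}.$$

For the upper bound, partition $\mathcal S$ in any way into directed paths, which we call *streets*. A *run* of a route is a maximal subpath of it that lies along one street. Let $M>0$ be the expected number of runs of $Y$, and let $L=\mathbb E|Y|$.

**Theorem 1 (Arbitrary Networks).** *Under Assumption 1, for every route distribution, every $N\ge1$ and every $k>0$,*
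$$R_k\le\kappa\Big(1+\frac{48MD^2}{k}\Big)R_\infty,\qquad D=1+\lceil\log_2(L/M)\rceil .$$

The size of the network does not enter the bound, and traffic may be arbitrarily uneven. If $\Sigma=\sigma^2I$ and $\tau\le\sigma$, then $\kappa=1$, so a budget of $48MD^2/\epsilon$ loses at most a factor $1+\epsilon$. The proof uses a sum of shrunken super-segment averages, as in Yan et al., with a partition that depends on the route being predicted.

**Remark 1.** The scheme of Theorem 1 uses the route distribution. A simpler one takes only two timestamps per trip and does not use it. If every route has at most $M$ runs and every street has at most $2^{D-1}$ segments, its risk is at most $2\kappa MD^2R_\infty$.

**Proposition 2 (Sharpness).** *For all integers $M\ge1$ and $m\ge2$, there are a subnetwork of a grid and a route distribution with exactly $M$ straight runs and $L=2mM$ with the following property. Under Assumption 1, whenever $Nk\ge3Mm^2\sigma_0^2/\tau^2$,*
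$$R_k^{\rm lin}\ge\frac{M\log^2m}{24\pi^2\kappa k}\,R_\infty .$$

Taking $m=2$ shows that routes which turn every few blocks can require a budget proportional to their length.

## 3 Asymptotic Analysis

### 3.1 Grid Networks

We use the grid model of Yan et al. The vertex set is $\{0,\dots,p\}^2$, and neighbors are joined in both directions, so $|\mathcal S|=4p(p+1)$. The four coordinates of the origin and destination are independent, with the beta-binomial law
$$f(v)=\binom pv\frac{\mathrm B(\alpha+v,\alpha+p-v)}{\mathrm B(\alpha,\alpha)},\qquad\alpha>0.$$
The route is a shortest path with at most one turn, and a fair coin decides whether the horizontal part comes first. It is empty if the origin equals the destination.

Let $\varphi$ be the $\mathrm{Beta}(\alpha,\alpha)$ density, and put
$$A=\int_0^1\sqrt{\varphi(x)}\,dx,\qquad c_\alpha=\frac{4A^4}{\pi^2}.$$
Uniform origins and destinations correspond to $\alpha=1$, for which $c_1=4/\pi^2$.

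**Theorem 2 (Exact Asymptotic Risk).** *Fix $\alpha,\sigma,\tau>0$, and let Assumption 1 hold with $\Sigma=\sigma^2I$. Let $N$ and $k\ge1$ depend on $p$ so that*
$$\rho:=\frac{4\sigma^2p^2}{N}\Big(1+\frac{c_\alpha\log^2p}{k}\Big)\longrightarrow0\quad\text{as }p\to\infty .$$
*Then $R_k\sim R_k^{\rm lin}\sim\rho$ and $R_\infty\sim4\sigma^2p^2/N$.*

Thus, for fixed $\epsilon>0$ and $N/p^2\to\infty$, the least budget that loses at most a factor $1+\epsilon$ is asymptotic to $(c_\alpha/\epsilon)\log^2p$.

The optimal scheme divides the interior streets into long cells. A trip crossing a cell draws a period uniformly from $\{1,\dots,m\}$ and takes timestamps with that period and a random offset. This costs about $(\log m)/m$ timestamps per segment. Lemma 2 shows that an endpoint of a run in the new route then adds, on average, the error of at most about $(m\log m)/\pi^2$ extra segments. The parameter $m$ is tuned to the traffic in the cell.

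### 3.2 The Spacing of Timestamps

A uniform period produces gaps of length $\ell$ at a rate proportional to $1/\ell$. On a logarithmic scale, no other distribution of gaps is optimal.

**Theorem 3 (All Scales Are Needed).** *In the setting of Theorem 2, let $k=O(\log^2p)$. Consider any timestamp schemes with budget $k$ and risk $(1+o(1))\rho$. For every fixed $t\in(0,1)$, the expected number of gaps of length at most $p^t$, averaged over trips, is $(t+o(1))k$.*

Even spacing loses much more than a constant.

**Corollary 1 (Evenly Spaced Timestamps).** *Let $\alpha=1$ and $\Sigma=\sigma^2I$, with $\sigma,\tau$ fixed and $N/p^2\to\infty$. For an integer $k\ge1$, cut each route $y$ into $\min(k,|y|)$ gaps whose lengths differ by at most one. The risk of this scheme is*
$$\Omega\big(\min(p/k^2,\ N/p^2)\big)\,R_\infty .$$

Even spacing therefore needs $k=\Omega(\sqrt p)$ to lose only a bounded factor. If $N\ge p^3$, two timestamps at the origin and destination lose a factor $\Omega(p)$, whatever estimator is used. Two timestamps placed as in Remark 1 lose a factor $O(\log^2p)$.

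## 4 Concluding Remarks

Short gaps locate the endpoints of a new route, and long gaps measure its bulk cheaply. When routes have few turns, a polylogarithmic number of timestamps per trip can serve both purposes.

We have assumed that routes are known and that timestamps are attached to vertices. Sampling triggered by a clock, and routes that must be inferred from sparse positions, lie outside the model. The exact constant is proved only for independent errors of equal variance, and we have not studied how quickly the limit is approached.

# Appendix

## A Additional Technical Results

The three lemmas below are proved in Appendix C.

### A.1 Finite Sample Results

Let $P_n$ be the orthogonal projection onto the span of the coefficient vectors recorded by trip $n$. It is supported on $Y_n$ and has rank at most $k_n$. For a timestamp scheme, $P_n=\sum_Be_Be_B^\top/|B|$, summed over the gaps of the trip.

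If the rows of $E$ are a basis of this span, the trip contributes $E^\top(E\Sigma E^\top)^{-1}E\preceq\sigma_0^{-2}P_n$ to the posterior precision $J$ of $\theta$. Hence
$$\text{risk}=\mathbb E[e_Y^\top J^{-1}e_Y],\qquad J\preceq\tau^{-2}I+\sigma_0^{-2}\sum_nP_n, \tag{1}$$
with equality when $\Sigma=\sigma_0^2I$.

Put $\lambda=\bar\sigma^2/\tau^2\ge1$ and $\omega(r)=r\,\mathbb E[(\mathrm{Bin}(N,r)+\lambda)^{-1}]$. With $Z\sim\mathrm{Bin}(N+1,r)$,
$$\omega(r)=\frac1{N+1}\,\mathbb E\Big[\frac{Z}{Z-1+\lambda};\,Z\ge1\Big].$$
So $\omega$ is nondecreasing and at most $1/N$.

**Lemma 1 (Tree Scheme).** *Let Assumption 1 hold. Suppose that $\mathcal S'\subseteq\mathcal S$ is partitioned into streets of at most $2^{D-1}$ segments, and that $Y\cap\mathcal S'$ has at most $M'$ runs in expectation. For every $k>0$, there are a scheme with at most $k$ expected timestamps per trip and an estimator of $\sum_{s\in Y\cap\mathcal S'}\theta_s$ with risk at most*
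$$\Big(1+\frac{24M'D^2}{k}\Big)\bar\sigma^2\sum_{s\in\mathcal S'}\omega(q_s).$$
*Given the routes and selected vertices, the error is a linear combination of the variables $\theta_s-\mu$ and $\varepsilon_{n,s}$ with $s\in\mathcal S'$.*

On a path with vertices $0,1,2,\dots$, let $h_v$ be the indicator of the segments before vertex $v$.

**Lemma 2 (Random Period).** *Consider a path with $n$ segments. Draw $\ell$ uniformly from $\{1,\dots,m\}$, and then a uniform residue modulo $\ell$. Select both ends of the path and all vertices with that residue. Let $P$ be the resulting projection and $\bar P=\mathbb EP$. Then $I/m\preceq\bar P\preceq I$ and $\bar P\mathbf 1=\mathbf 1$. Moreover, for an absolute constant $C$,*
$$\sum_{v=0}^nh_v^\top(\bar P^{-1}-I)h_v\le\frac{nm}{\pi^2}(\log m+C).$$

Let $\Gamma_n=n\operatorname{Cov}(h_V)$, where $V$ is uniform on a path with $n\ge2$ vertices. Its entries are $s(n-t)/n$ for $1\le s\le t<n$. Its inverse is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Therefore
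$$\Gamma_n^{1/2}\text{ has eigenvalues }\ \frac1{2\sin(\pi r/2n)}\in\Big[\frac n{\pi r},\frac n{2r}\Big],\quad1\le r<n,\qquad \operatorname{tr}\Gamma_n^{1/2}\ge\frac n\pi\log n. \tag{2}$$

### A.2 Asymptotic Results

On the grid, the streets are the $4(p+1)$ directed rows and columns. We index the segments of each street in coordinate order. The row and the column along which a route travels are independent, each with law $f$.

Fix a street on line $j$. For $a<b$, the route has a run on this street with endpoints $\{a,b\}$ with probability $f(j)f(a)f(b)$. The restriction of $e_Y$ to the street therefore has second moment
$$f(j)\sum_{a<b}f(a)f(b)(h_b-h_a)(h_b-h_a)^\top=f(j)\operatorname{Cov}_{V\sim f}(h_V). \tag{3}$$
In particular, $q_s=f(j)F_s(1-F_s)$, where $F_s=\mathbb P(V<s)$.

By Stirling's formula, $pf(v)-\varphi(v/p)\to0$ uniformly for $v/p$ in compact subsets of $(0,1)$. Fix $\delta\in(0,1/4)$ and put
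$$\mathcal I=\{v:\delta p\le v\le(1-\delta)p\},\qquad w=f(\mathcal I),\qquad\tilde f=f\mathbf 1_{\mathcal I}/w,\qquad A_\delta=\int_\delta^{1-\delta}\sqrt\varphi .$$
The *core* consists of the segments with both ends in $\mathcal I^2$. On $\mathcal I$, both $f$ and $\tilde f$ are of order $1/p$, and so is $q_s$ on the core.

Let $G=\operatorname{Cov}_{V\sim\tilde f}(h_V)$ on the path $\mathcal I$. Let $g_1\ge g_2\ge\cdots$ be its eigenvalues, and let $\Pi_{\le r}$ be the projection onto its first $r$ eigenvectors.

**Lemma 3 (Spectrum of a Street).** *The following hold for large $p$, with $C$ depending only on $\delta$ and $\alpha$.*

*(a) $C^{-1}p/r^2\le g_r\le Cp/r^2$ for $1\le r<|\mathcal I|$.*

*(b) For each $a\in(0,A_\delta)$, there are constants $K$ and $\eta_0>0$ such that $\sqrt{g_r}\ge a\sqrt p/(\pi(r+K))$ for $r\le\eta_0p$.*

*(c) If $e$ is the indicator of $\ell$ consecutive segments, then $\|\Pi_{\le r}e\|^2\le C\ell^2r/p$ and $\|e-\Pi_{\le r}e\|^2\le Cp/r$.*

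We also use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $X_n$ be independent $d\times d$ matrices with $0\preceq X_n\preceq mI$ and $\sum_n\mathbb EX_n=bI$. For $0<\epsilon<1$,
$$\mathbb P\Big(\sum_nX_n\not\succeq(1-\epsilon)bI\Big)\le d\,e^{-\epsilon^2b/(2m)}. \tag{4}$$

## B Proofs

**Proof of Proposition 1.** (a) Cauchy–Schwarz for the trace inner product gives $(\operatorname{tr}W^{1/2})^2\le\operatorname{tr}(WJ^{-1})\operatorname{tr}J$. By (1), $\mathbb E\operatorname{tr}J\le|\mathcal S|/\tau^2+Nk/\sigma_0^2$. The claim follows from Jensen's inequality.

(b) Let $x_v$ equal $1$ on segments entering $v$, $-1$ on segments leaving $v$, and $0$ elsewhere. For a nonempty path $B$, the number $x_v^\top e_B$ is $1$ at its last vertex, $-1$ at its first, and $0$ elsewhere. Two applications of Cauchy–Schwarz give
$$\operatorname{tr}(WJ^{-1})\ge\sum_v\frac{\nu_v}{x_v^\top Jx_v}\ge\frac{(\sum_v\sqrt{\nu_v})^2}{\sum_vx_v^\top Jx_v}.$$
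By (1), the last denominator has expectation at most $2|\mathcal S|/\tau^2+2NH/\sigma_0^2$. Apply Jensen's inequality again. ∎

**Proof of Theorem 1.** Cut the streets at every $2^{D-1}$-th vertex, with a uniform random offset. This adds at most $L/2^{D-1}\le M$ runs in expectation. For some fixed offset, Lemma 1 therefore applies with $\mathcal S'=\mathcal S$ and $M'=2M$.

Let $N_s\sim\mathrm{Bin}(N,q_s)$ count the traversals of $s$. With full data, (1) gives
$$R_\infty\ge\sum_sq_s\,\mathbb E\frac1{N_s/\sigma_0^2+1/\tau^2}\ge\frac{\bar\sigma^2}\kappa\sum_s\omega(q_s). \tag{5}$$
Combining this with Lemma 1 proves the theorem. ∎

**Proof of Proposition 2.** Let $V_0,\dots,V_{M+1}$ be independent, with $V_i$ uniform on the window $\{im,\dots,im+m-1\}$. The route is the staircase
$$(V_0,V_1)\to(V_2,V_1)\to(V_2,V_3)\to\cdots .$$
Its $i$-th run, $1\le i\le M$, lies on line $V_i$ and goes from $V_{i-1}$ to $V_{i+1}$. Thus $L=2mM$. Keep only the segments that can be used, so that $|\mathcal S|\le3Mm^2$. With full data, $J\succeq\tau^{-2}I+\bar\sigma^{-2}\operatorname{diag}(N_s)$, and hence $R_\infty\le\bar\sigma^2\sum_s\omega(q_s)\le3Mm^2\bar\sigma^2/N$.

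We have $W\succeq\mathbb E\operatorname{Cov}(e_Y\mid V_i,\ i\text{ odd})$. For each odd $i\le M$ and each row in window $i$, take the $m-1$ horizontal segments inside window $i+1$. On all these segments, the right side is block diagonal, with $\lceil M/2\rceil m$ blocks equal to $\Gamma_m/m^2$.

Eigenvalue interlacing and (2) give $\operatorname{tr}W^{1/2}\ge Mm\log m/(2\pi)$. The denominator in Proposition 1(a) is at most $2Nk$, and the result follows. ∎

**Proof of Theorem 2.** By rescaling we take $\sigma=1$. The hypothesis implies that $N/p^2\to\infty$ and $\xi:=Nk/(p^2\log^2p)\to\infty$. The statement about $R_\infty$ is the case $k=2p$, since no route is longer than $2p$.

*Lower bound.* Fix a linear scheme with budget $k$. Let $\tilde Y$ be the new route conditioned to have its origin and destination in $\mathcal I^2$. The risk is at least $w^4\tilde R$, where $\tilde R=\mathbb E[e_{\tilde Y}^\top J^{-1}e_{\tilde Y}]$. For every vector $x$,
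$$N\,e_{\tilde Y}^\top J^{-1}e_{\tilde Y}\ge2x^\top e_{\tilde Y}-x^\top Jx/N. \tag{6}$$
We choose $x$ as a function of $\tilde Y$.

Fix $a\in(0,A_\delta)$, an integer $r_0$ and $\eta\in(0,\eta_0]$. The constants $C$ in this part depend only on $\delta,\alpha,\tau$. Put $\Pi_0=\Pi_{\le r_0}$. Let $\Pi_1,\Pi_2$ project onto eigenvectors of $G$ with indices in two disjoint subsets of $(r_0,\eta p]$, and put $\Phi=\gamma_1\Pi_1+\gamma_2\Pi_2$ for numbers $\gamma_1,\gamma_2$. The second band is needed only for Theorem 3.

To a run of $\tilde Y$ on line $j$ with indicator $e$, assign the vector
$$Q^{-1}\Pi_0e+\tilde f(j)^{-1/2}G^{-1/2}\Phi e$$
on the core part of its street, where $Q=\operatorname{diag}(q_s)$ there. Let $x=x_{\rm h}+x_{\rm v}$ be the sum of the vectors assigned to the horizontal and vertical runs. An absent run contributes zero.

By (3), applied with $\tilde f$, we have $\mathbb E[x^\top e_{\tilde Y}]=U+\gamma_1\Lambda_1+\gamma_2\Lambda_2$, where
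$$U=\sum_{\text{core streets}}\tilde f(j)\operatorname{tr}(Q^{-1}\Pi_0G),\qquad\Lambda_i=4\Big(\sum_j\sqrt{\tilde f(j)}\Big)\operatorname{tr}(\Pi_iG^{1/2}).$$
Since $\Pi_0G^{1/2}\Phi=0$, we also have $\mathbb E[x_{\rm h}x_{\rm h}^\top+x_{\rm v}x_{\rm v}^\top]=X'+X''$. Here $X'$ and $X''$ are block diagonal over the core streets, with blocks $\tilde f(j)Q^{-1}\Pi_0GQ^{-1}$ and $\Phi^2$ respectively. They satisfy
$$\sum_sq_sX'_{ss}=U\le Cp^2,\qquad\mathbb E\|x\|^2=\operatorname{tr}(X'+X'')\le Cp^3+C\eta p^2(\gamma_1^2+\gamma_2^2).$$

Because $P_n\preceq\operatorname{diag}(e_{Y_n})$, we have $\mathbb E\operatorname{tr}(P_nX')\le U$. The cross term $2x_{\rm h}^\top P_nx_{\rm v}$ is at most $\|x\|^2$. It vanishes unless $Y_n$ travels along both the row and the column of $\tilde Y$, which has probability at most $C/p^2$ given $\tilde Y$. Therefore
$$\mathbb E[x^\top Jx]\le NU+\mathbb E\sum_n\operatorname{tr}(P_nX'')+(\tau^{-2}+CN/p^2)\,\mathbb E\|x\|^2 .$$
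Substituting in (6) and using $N\ge p^2$ gives
$$N\tilde R\ge U-Cp+\sum_{i=1}^2(2\gamma_i\Lambda_i-C\eta\gamma_i^2)-\frac1N\mathbb E\sum_n\operatorname{tr}(P_nX''). \tag{7}$$

Next we bound $U$ from below. Put $\tilde q_s=\mathbb P(s\in\tilde Y)$. Lemma 3(a) gives $\operatorname{tr}(G-\Pi_0G)\le Cp/r_0$, so
$$U\ge\sum_{s\in\text{core}}\tilde q_s/q_s-Cp^2/r_0 .$$
We have $\tilde f\ge f$ on $\mathcal I$, and the distribution functions of $f$ and $\tilde f$ differ by at most $1-w$. For any fixed $\delta'>\delta$, it follows that $\tilde q_s/q_s\ge1-C_{\delta'}(1-w)$ on the core defined by $\delta'$. Hence $U/(4p^2)$ has lower limit at least $1$ as $p\to\infty$, then $r_0\to\infty$, then $\delta\to0$.

Now let $\Pi_1$ use all indices in $(r_0,\eta p]$, and set $\gamma_2=0$. Lemma 3(b) gives
$$\Lambda_1\ge(4aA_\delta/\pi-o(1))\,p\log p .$$
Also $\operatorname{tr}(P_nX'')\le\gamma_1^2k_n$. Choosing $\gamma_1=\Lambda_1/(k+C\eta)$ in (7) and using $k\ge1$, we get
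$$N\tilde R\ge U-Cp+\frac{\Lambda_1^2}{(1+C\eta)k}.$$
Let $p\to\infty$, then $\eta\to0$, $r_0\to\infty$ and $a\to A_\delta$, and finally $\delta\to0$. This proves $R_k^{\rm lin}\ge(1-o(1))\rho$.

*Upper bound.* We may assume $\sqrt{\log p}\le k\le\log^3p$. For larger $k$, use budget $\log^3p$. For smaller $k$, use only $\lfloor Nk/\sqrt{\log p}\rfloor$ trips, with budget $\sqrt{\log p}$. Either change multiplies $\rho$ by $1+o(1)$.

There are $O(\delta p^2)$ segments outside the core, and a route has at most four runs there. On these segments, apply Lemma 1 with budget $\sqrt\delta\,k$. The risk is $O(\sqrt\delta\,\rho)$, with an implied constant independent of $\delta$.

Fix $K$, and divide the path $\mathcal I$ into $K$ cells of nearly equal length. Let cell $c$ have $n_c$ segments and end vertices $u_c<v_c$. Put
$$f_c=\max_{u_c\le v\le v_c}f(v),\qquad t_c=\mathbb P(V\le u_c)\,\mathbb P(V\ge v_c),\qquad V\sim f.$$
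On a core street on line $j$, a trip crosses the whole cell with probability $f(j)t_c$. Each trip that does so independently follows the rule of Lemma 2, with
$$m=m_{j,c}=\Big\lceil\frac{Z\log p}k\,t_c\sqrt{f(j)/f_c}\Big\rceil,\qquad Z=\sum n_c\sqrt{f(j)f_c}.$$
Here and below, unmarked sums run over all cells of all core streets.

Riemann sums show that $Z$ is of order $p$, and that $\limsup_pZ/p\le4A^2+o_K(1)$, where $o_K(1)\to0$ as $K\to\infty$. Each $m_{j,c}$ is of order $p\log p/k$, so $\log m_{j,c}\sim\log p$ uniformly. The expected number of core timestamps per trip is at most
$$4K+\sum f(j)t_cn_c\frac{1+\log m_{j,c}}{m_{j,c}}=(1+o(1))k. \tag{8}$$

Take the union of all selected vertices. Every elapsed time that we need is then a sum of recorded gaps. Estimate the part of $e_Y^\top\theta$ in each cell by its posterior mean given that cell's records. Given the routes and selected vertices, the errors in different cells and outside the core are centered and independent, so their risks add.

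Fix a cell and $\epsilon\in(0,1)$. Let $P_{n,c}$ be the projection of trip $n$ in the cell, taken to be zero if the trip does not cross it. Apply (4) to the matrices $\bar P^{-1/2}P_{n,c}\bar P^{-1/2}\preceq mI$. It gives
$$\sum_nP_{n,c}\succeq(1-\epsilon)Nf(j)t_c\,\bar P \tag{9}$$
except with probability at most $p^{1-c'\xi}$, where $c'>0$ does not depend on $p$. When (9) fails, bound the posterior variance by the prior variance. The total contribution of failures is at most $2\tau^2p^{2-c'\xi}=o(1/\xi)=o(\rho)$.

Let $G_c$ be the restriction of $\operatorname{Cov}_{V\sim f}(h_V)$ to the cell. By (3) and (9), the remaining risk of the cell is at most $\operatorname{tr}(G_c\bar P^{-1})/((1-\epsilon)Nt_c)$. For $v$ outside the cell, $h_v$ restricts to $0$ or $\mathbf 1$, and the positive semidefinite matrix $\bar P^{-1}-I$ annihilates both. Lemma 2 therefore gives
$$\operatorname{tr}(G_c\bar P^{-1})\le\sum_{s\in c}F_s(1-F_s)+\frac{f_cn_cm}{\pi^2}(\log m+C).$$

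On the cell, $F_s(1-F_s)/t_c\le1+o_K(1)$ for large $p$. Summing over cells bounds the core risk by
$$\frac{1+o(1)}{(1-\epsilon)N}\Big(4p^2(1+o_K(1))+\frac{Z^2\log^2p}{\pi^2k}\Big)+o(\rho).$$
By (8), the whole scheme has budget $(1+\sqrt\delta+o(1))k$. Run the construction with $k/(1+2\sqrt\delta)$ in place of $k$. Letting $p\to\infty$, then $K\to\infty$ and $\epsilon\to0$, and finally $\delta\to0$ gives $R_k\le(1+o(1))\rho$. ∎

**Proof of Theorem 3.** Let $\beta k$ be the expected number per trip of gaps of length at most $p^t$. There are at most $(1-\beta)k$ longer gaps per trip in expectation. In (7), let $\Pi_1$ use the indices in $(p^{1-t}\log p,\eta p]$, and let $\Pi_2$ use those in $(r_0,p^{1-t}/\log p]$. With $\Lambda=(4aA_\delta/\pi)p\log p$, Lemma 3(b) gives
$$\Lambda_1\ge(t-o(1))\Lambda,\qquad\Lambda_2\ge(1-t-o(1))\Lambda .$$

A gap $B$ meets at most two core streets, each in an interval. By Lemma 3(c),
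$$\frac{e_B^\top X''e_B}{|B|}\le\begin{cases}\gamma_1^2+C\gamma_2^2/\log p,&|B|\le p^t,\\ \gamma_2^2+C\gamma_1^2/\log p,&|B|>p^t.\end{cases}$$
Optimizing $\gamma_1$ and $\gamma_2$ in (7) yields
$$N\tilde R\ge U-Cp+\frac{(1-o(1))\Lambda^2}k\Big(\frac{t^2}{\beta+C\eta}+\frac{(1-t)^2}{1-\beta+C\eta}\Big).$$

Suppose that $\beta\to\beta_0\ne t$ along a subsequence. Then $t^2/\beta_0+(1-t)^2/(1-\beta_0)>1+\zeta$ for some $\zeta>0$, where the left side may be infinite. Taking limits as in the previous proof shows that the risk is at least
$$(1-o(1))\frac{4\sigma^2p^2}N\Big(1+(1+\zeta)\frac{c_\alpha\log^2p}k\Big).$$
Since $k=O(\log^2p)$, this contradicts the assumption that the risk is $(1+o(1))\rho$. ∎

**Proof of Corollary 1.** Every gap of a route $y$ has length at least $|y|/(2k)$. Also $\mathbb P(|Y|=d)\le4d/(p+1)^2$ for $1\le d\le2p$. Hence $H\le2k^2\,\mathbb E[|Y|^{-1};Y\ne\emptyset]\le16k^2/p$. Moreover $(\sum_v\sqrt{\nu_v})^2=(p+1)^2-1$. Apply Proposition 1(b) and divide by $R_\infty\sim4\sigma^2p^2/N$. ∎

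## C Lemmas

**Proof of Lemma 1.** Halve each street recursively. This gives binary trees of subpaths with at most $D$ levels, whose leaves are single segments. For a node $I$, let $b_I$ be the probability that a run of $Y$ contains $I$. Let $z_I$ be the probability that a run on the same street has an endpoint at an interior vertex of $I$. Then
$$b_I\le q_s\le b_I+z_I\quad(s\in I),\qquad\sum_Iz_I\le2M'(D-1). \tag{10}$$

Fix $\epsilon\in(0,1]$, and call $I$ *smooth* if $z_I\le\epsilon b_I$. All leaves are smooth. Partition each run into the maximal smooth nodes contained in it, and let $a_I$ be the probability that the partition of $Y$ uses $I$. Then $\sum_{I\ni s}a_I=q_s$. We discard the nodes with $a_I=0$.

Put $r_I=\min(b_I,Da_I/\epsilon)$. Each historical trip containing $I$ independently selects the two ends of $I$ with probability $r_I/b_I$. The number $N_I$ of such records has law $\mathrm{Bin}(N,r_I)$.

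*Budget.* Suppose that $I$ is a root or has a smooth parent. Whenever it is used, it is maximal among all nodes contained in the run. A run contains at most two such maximal nodes per level. These nodes therefore contribute at most $2M'D^2/\epsilon$ to $\sum_Ir_I$.

If the parent $I'$ of $I$ is not smooth, then $r_I\le b_{I'}+z_{I'}\le2z_{I'}/\epsilon$. By (10), these nodes contribute at most $8M'(D-1)/\epsilon\le2M'D^2/\epsilon$. The scheme thus takes at most $8M'D^2/\epsilon$ timestamps per trip in expectation.

*Risk.* Estimate $\sum_{s\in I}\theta_s$ by
$$\frac{\text{sum of the }N_I\text{ records}+\lambda|I|\mu}{N_I+\lambda},$$
and add these estimates over the partition of $Y$. The error has the stated linear form, and its variance can only increase when $\Sigma$ is replaced by $\bar\sigma^2I$. After this replacement, the errors on disjoint nodes are conditionally independent, with variances $\bar\sigma^2|I|/(N_I+\lambda)$. Since $r_I\le q_s$ for $s\in I$, the risk is at most
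$$\bar\sigma^2\sum_I|I|\frac{a_I}{r_I}\omega(r_I)\le\bar\sigma^2\sum_{s\in\mathcal S'}\omega(q_s)\sum_{I\ni s}\frac{a_I}{r_I}. \tag{11}$$
For a smooth node containing $s$, (10) gives
$$\frac{a_I}{r_I}\le\frac{a_I}{b_I}+\frac\epsilon D\le(1+\epsilon)\frac{a_I}{q_s}+\frac\epsilon D .$$
The inner sum in (11) is therefore at most $1+2\epsilon$.

If $k\ge8M'D^2$, take $\epsilon=8M'D^2/k$. Otherwise take $\epsilon=1$ and multiply every $r_I$ by $k/(8M'D^2)$. The inner sum is then at most $24M'D^2/k$. ∎

**Proof of Remark 1.** Use the same trees, but partition each run into the maximal nodes contained in it. A route uses at most $2MD$ nodes. Each nonempty trip times one of its nodes, chosen uniformly, so $a_I/(2MD)\le r_I\le a_I$. The inner sum in (11) is at most $2MD^2$. Now apply (5). ∎

**Proof of Lemma 2.** Every $P$ is an orthogonal projection fixing $\mathbf 1$, and $P=I$ when $\ell=1$. This proves the first claims.

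Put $x_r=\pi r/(2n)$. The vectors $c_0=\mathbf 1/\sqrt n$ and $c_r(s)=\sqrt{2/n}\cos((2s-1)x_r)$, $1\le r<n$, form an orthonormal basis of $\mathbb R^n$. Define
$$\psi(x)=\frac1m\sum_{\ell=1}^m\frac{\sin^2\ell x}{\ell^2\sin^2x},\qquad\psi(0)=1 .$$
We claim that $\bar P\succeq\sum_r\psi(x_r)c_rc_r^\top$.

Extend $u\in\mathbb R^n$ by reflection to a $2n$-periodic sequence on $\mathbb Z$. Replace it by its averages on consecutive blocks of length $\ell$, with a uniform offset. The expected mean square of the result equals the mean square of the moving average of length $\ell$, which is
$$\frac1n\sum_r(u^\top c_r)^2\frac{\sin^2\ell x_r}{\ell^2\sin^2x_r}.$$
Adding cuts at all multiples of $n$ refines the partition, so it can only increase the mean square. After these cuts, the expected mean square is $u^\top\mathbb E[P\mid\ell]u/n$, because a uniform offset is invariant under translations and reflections. Averaging over $\ell$ proves the claim.

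For $r\ge1$ we have $h_v^\top c_r=\sqrt{2/n}\,\sin(2vx_r)/(2\sin x_r)$ and $\sum_{v=0}^n\sin^2(2vx_r)=n/2$. Hence
$$\sum_vh_v^\top(\bar P^{-1}-I)h_v\le\sum_{r=1}^{n-1}\frac{1/\psi(x_r)-1}{4\sin^2x_r}. \tag{12}$$

First suppose that $x=x_r<4/m$. The inequality $(\sin t/t)^2\ge1-t^2/3$ gives $1-\psi(x)\le m^2x^2/3$. Each term of $\psi$ with $\ell\le\lceil m/4\rceil$ has $\ell=1$ or $\ell x\le2$, so $\psi(x)\ge(\sin2)^2/16$. The summand in (12) is therefore $O(m^2)$. There are at most $8n/(\pi m)$ such indices, and they contribute $O(nm)$.

Now suppose that $x=x_r\ge4/m$. The Fourier identity $\sum_{\ell\ge1}\ell^{-2}\sin^2\ell x=x(\pi-x)/2$ and the bound $\sum_{\ell>m}\ell^{-2}\le1/m$ show that the summand is at most
$$\frac m{2x(\pi-x)-4/m}\le\frac m{2\pi x}+Cm+\frac C{x^2}.$$
These indices satisfy $r\ge n/m$. The first terms equal $nm/(\pi^2r)$ and sum to at most $nm(1+\log m)/\pi^2$. The other terms sum to $O(nm)$. ∎

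**Proof of Lemma 3.** We use the identity
$$x^\top Gx=\min_t\sum_v\tilde f(v)(x^\top h_v-t)^2. \tag{13}$$

(a) With $\Gamma=\Gamma_{|\mathcal I|}$, (13) gives $\Gamma/(Cp)\preceq G\preceq C\Gamma/p$. Apply (2).

(b) Split $\mathcal I$ into $K$ nearly equal groups of consecutive vertices. Let group $c$ have $n_c$ vertices, and let $f_c^-$ be the minimum of $\tilde f$ on it. Allowing a separate $t$ for each group in (13) gives $G\succeq\bigoplus_cf_c^-\Gamma_{n_c}$, padded with zeros.

For $K$ large and then $p$ large, $Z_0:=\sum_cn_c\sqrt{f_c^-}\ge a\sqrt p$. For a small constant $\eta_0$ and $r\le\eta_0p$, the integer $d_c=\lfloor(r+K)n_c\sqrt{f_c^-}/Z_0\rfloor$ is less than $n_c$. By (2), the square root of block $c$ has at least $d_c$ eigenvalues that are at least $Z_0/(\pi(r+K))$. Since $\sum_cd_c\ge r$, the claim follows.

(c) Extend vectors by zero at both ends, so that $x^\top\Gamma^{-1}x=\sum_s(x_{s+1}-x_s)^2$. If $x$ is a unit vector in the range of $\Pi_{\le r}$, then part (a) and its proof give $x^\top\Gamma^{-1}x\le C/(pg_r)\le Cr^2/p^2$. Summing differences of squares gives $\|x\|_\infty^2\le2(x^\top\Gamma^{-1}x)^{1/2}\le Cr/p$. Thus $(x^\top e)^2\le C\ell^2r/p$, which proves the first bound.

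For the second, let $d_s$ be the distance from $s$ to the complement in $\mathbb Z$ of the support of $e$. Put $u_s=\min(1,rd_s/p)$. Then $\|e-u\|^2\le2p/r$ and $u^\top\Gamma^{-1}u\le2r/p$. Consequently,
$$\|e-\Pi_{\le r}e\|^2\le2\|e-u\|^2+2g_r\,u^\top G^{-1}u\le Cp/r. \qquad∎$$
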